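\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hI}{\widehat I}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\Reduce}{\textsc{Reduce}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{Hierarchical Pick-Freeze algorithm for grouping\\ the independent inputs of a numerical code}
\author{Claude}
\date{Autonomous unpublished manuscript}
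\maketitle

\begin{abstract}
We study how many evaluations of a numerical code are needed to organise its $p$ inputs into weakly interacting groups. The inputs are independent and can be simulated, and the kurtosis of the output is at most a known constant $\kappa$. No smoothness or sparsity is assumed. The interaction index of a group is the difference between its total and closed Sobol' indices. We construct a single tree of groups such that each of the $2^p-1$ non-empty groups contains a node whose interaction index exceeds its own by at most $\eps$. In particular, the tree contains a split of the inputs which gives, up to $\eps$, the best approximation of the code by a sum of two sub-models. Our algorithm succeeds with probability $1-\delta$ and uses
\[
O\Big(\kappa\,\eps^{-2}\big(pL+\min(p,1/\eps)^3L^5\big)\Big)\ \text{evaluations},\qquad L=\log(p/\delta).
\]
The earlier bound, for the split alone, was $p^5/\eps^2$ up to logarithms. For fixed $\kappa\ge4$, $\delta=1/4$, $\eps\le1/12$ and $p\ge\eps^{-3}\log^4p$, we prove that $p\log p/\eps^2$ is the minimax cost, over all adaptive designs, of the tree together with $\eps$-accurate indices for its nodes. In contrast, no strategy finds the best split into two halves of equal size, up to $\eps$, with a number of evaluations polynomial in $p$ and $1/\eps$.
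\end{abstract}

\section{Introduction}

\subsection{Motivation}

A numerical code with many inputs is much easier to interpret, to emulate and to optimise when it is close to a sum of sub-models acting on disjoint groups of inputs. Global sensitivity analysis gives a precise meaning to this property \cite{sobol,book}. For an output $Y=f(X^1,\ldots,X^p)$ with independent inputs, the closed Sobol' index of a group $u$ and its \emph{interaction index} are
\[
\Sigma_u=\frac{\Var(\E[Y\mid X^i,\ i\in u])}{\Var(Y)}
\qquad\text{and}\qquad
I(u)=1-\Sigma_u-\Sigma_{u^c}.
\]
The number $I(u)$ is the share of variance that is lost when $f$ is replaced by the best sum of a function of the inputs in $u$ and a function of the other inputs. For a given $u$, it is easily estimated with the Pick-Freeze method \cite{janon}. The difficulty is that there are $2^p$ groups.

Costa, Gadat, Gendre and Klein \cite{CGGK} recently proposed an on-line mirror descent which updates all the Sobol' indices at once. Its state has $2^p$ coordinates. They conclude by asking for a hierarchical sequential algorithm that would group the variables by means of Sobol' indices of groups, with a view to a divide-and-conquer strategy. This raises two questions: which hierarchy should be sought, and how many evaluations does it cost?

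\medskip
A first class of grouping methods builds a graph from the interactions between pairs of inputs. It includes FANOVA graphs \cite{fanova,fruth} and differential grouping \cite{omidvar}; see also \cite{hooker}. These methods suit codes that are exactly additive. Outside this case, pairwise indices do not determine $I(u)$, since one interaction of high order is counted in many pairs.

A second class uses the fact that $I$ is the cut function of a weighted hypergraph, hence a symmetric submodular function. The closest earlier work is that of Bogdanov and Wang \cite{BW}. They run Queyranne's algorithm \cite{queyranne} on estimated values and find the best split, up to $\eps$, in time $p^5/\eps^2$ up to logarithms. The algorithm needs about $p^3$ values of $I$, each with precision $\eps/p$ because the errors add up. They also prove a lower bound of order $p$ for a related testing problem. General submodular minimisation does not close this gap. It is nearly linear in $p$ when exact values are available \cite{ALS}, but with noisy values the bound of \cite{ito} is $p^3/\eps^2$, and $p^2/\eps^2$ values are necessary in the worst case.

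\medskip
The goal of this work is to answer both questions when the inputs are independent and the kurtosis of $Y$ is bounded. We estimate one tree of groups that competes with all the $2^p-1$ groups simultaneously, and the best split is one of several quantities that can be read from it. Up to logarithms, the cost is
\[
\frac{p+\min(p,1/\eps)^3}{\eps^2}.
\]
It is therefore nearly linear in $p$ at any fixed accuracy, and smaller than the bound of \cite{BW} by a factor at least $p^2$ at every accuracy, again up to logarithms. When $p\ge\eps^{-3}\log^4p$, at fixed confidence and kurtosis bound, a lower bound for arbitrary adaptive designs matches our cost up to a constant. In this range the whole tree costs no more, in order, than the indices of its $p$ leaves. We also show that the top-down strategy, which would start by cutting the inputs into two optimal halves, has no implementation with polynomial cost.

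The main new tool is a random ordering of the groups, driven by exponential clocks. A change of measure shows that this ordering keeps the useful property of its greedy counterpart, and it can be simulated from noisy values without accumulating errors.

\subsection{Organisation of the paper}

Section \ref{sec:framework} introduces the interaction indices, their Pick-Freeze estimators and the trees that we look for. Section \ref{sec:algo} describes the algorithm and states the upper bound (Theorem \ref{theo:upper}) and the lower bounds (Theorems \ref{theo:lower} and \ref{theo:balanced}). Section \ref{sec:conclusion} discusses their scope. The proofs are given in Appendices \ref{app:upper} and \ref{app:lower}, and Appendix \ref{app:tools} recalls two standard tools.

\section{Interaction indices and hierarchy of the inputs}\label{sec:framework}

\subsection{Framework and notations}

\paragraph{Numerical code}
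The input $X=(X^1,\ldots,X^p)$, with $p\ge2$, has independent coordinates that can be simulated. The output is $Y=f(X)$, where $f$ is measurable and real-valued. We assume that, for a known $\kappa\ge1$,
\begin{equation}\label{eq:kurt}
0<\sigma^2:=\Var(Y)<\infty\qquad\text{and}\qquad \E[(Y-\E[Y])^4]\le\kappa\sigma^4 .
\end{equation}
The mean and the variance are unknown. The cost of a procedure is its number of evaluations of $f$.

\paragraph{Subset notations}
We write $[p]=\{1,\ldots,p\}$ and $u^c=[p]\setminus u$. A \emph{group} is a non-empty subset of $[p]$, and we often write $i$ for $\{i\}$. A set $u$ \emph{separates} two groups if one is contained in $u$ and the other in $u^c$. A family of groups is \emph{laminar} if any two of them are nested or disjoint. Such a family has at most $2p-1$ members. The letters $C$ and $c$ denote positive absolute constants whose values may change.

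\paragraph{Sobol' indices}
By the Hoeffding decomposition, the Sobol' indices $\Sb=(S_v)_{v\subset[p]}$ form a probability distribution with $S_\emptyset=0$, and $\Sigma_u=\sum_{v\subset u}S_v$. We view $\Sb$ as the law of a random set $V$, so that $\Sigma_u=\Sb(V\subset u)$.

\paragraph{Interaction indices}
With this notation, $I(u)$ is the mass of the sets $V$ that meet both $u$ and $u^c$. For a partition $\Part$ of $[p]$, orthogonality of the decomposition gives
\[
I(\Part):=\Sb(V\text{ meets at least two blocks of }\Part)
=\frac1{\sigma^2}\min_{(g_B)}\E\Big[\Big(Y-\sum_{B\in\Part}g_B(X^i,\ i\in B)\Big)^2\Big].
\]
We also need the interaction that is left to a group $a$ once the inputs of a disjoint set $W$ have been averaged out:
\begin{equation}\label{eq:residual}
I(a\mid W):=\Sigma_{W^c}-\Sigma_{(W\cup a)^c}-\Sigma_a
=\Sb\big(V\cap W=\emptyset,\ V\cap a\neq\emptyset,\ V\not\subset a\big).
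\end{equation}
Note that $I(a\mid\emptyset)=I(a)$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $I(a\mid W)$ is non-increasing in $W$, and vanishes when $a\cup W=[p]$.
\item[(ii)] If $h_1,\ldots,h_n$ are disjoint groups and $W_t=h_1\cup\cdots\cup h_t$, with $W_0=\emptyset$, then $\sum_{t}I(h_t\mid W_{t-1})\le1$.
\item[(iii)] If $u$ separates $a$ and $W$, then $I(a)\le I(u)+I(a\mid W)$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) is read from \eqref{eq:residual}. In (ii), a set $V$ contributes only to the first $t$ such that $V$ meets $h_t$. In (iii), $I(a)-I(a\mid W)$ is the mass of the sets that meet both $a$ and $W$, and these sets meet both $u$ and $u^c$.
\end{proof}

\subsection{Pick-Freeze trick}

Let $X'$ be an independent copy of $X$. For $b\subset[p]$, let $Y_b$ be the output at the point whose $i$-th coordinate is $X'^i$ if $i\in b$ and $X^i$ otherwise.

\begin{prop}[Pick-Freeze trick]\label{prop:PF}
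For disjoint $a$ and $W$, the variable
\[
\xi(a,W)=(Y_a-Y_\emptyset)\,(Y_a+Y_\emptyset-Y_W-Y_{[p]})
\]
satisfies $\E[\xi(a,W)]=\sigma^2I(a\mid W)$ and $\E[\xi(a,W)^2]\le64\kappa\sigma^4$.
\end{prop}

\begin{proof}
Adding a constant to $f$ does not change $\xi$, so we may assume $\E[Y]=0$. The points defining $Y_b$ and $Y_{b'}$ share the coordinates outside $b\triangle b'$, and their other coordinates are independent. Hence $\E[Y_bY_{b'}]=\sigma^2\Sigma_{(b\triangle b')^c}$, and expanding the product gives \eqref{eq:residual}. The two factors have $L^4$ norms at most $2\kappa^{1/4}\sigma$ and $4\kappa^{1/4}\sigma$, which gives the second claim.
\end{proof}

For two families $\A$ and $\mathcal W$, one draw of $(X,X')$ and $|\A|+|\mathcal W|+2$ evaluations provide $\xi(a,W)$ for \emph{all} disjoint pairs $(a,W)\in\A\times\mathcal W$. This way of sharing evaluations is due to Saltelli \cite{saltelli}; see also Owen \cite{owen}.

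\subsection{Modules and interaction trees}

The \emph{gap} of a group $B$ with at least two elements is
\[
g(B)=\min\{I(b):\emptyset\ne b\subsetneq B\}-I(B).
\]
We call $B$ a \emph{module} if it is a singleton or if $g(B)>0$. A module interacts less with the rest of the inputs than any of its proper parts does. For instance, let $[p]$ be the disjoint union of two sets $A$ and $B$ of size at least two, let the inputs be independent random signs, and let
\[
f(X)=\prod_{i\in A}X^i+\prod_{i\in B}X^i+\beta\prod_{i\in[p]}X^i .
\]
Then $A$ and $B$ are modules with gap $1/(2+\beta^2)$, whatever their sizes.

In combinatorial optimisation, modules are known as extreme sets, and the next property is classical \cite{WN,nagamochi}.

\begin{prop}[The modules form a hierarchy]\label{prop:modules}
The modules form a laminar family, and every group $u$ contains a module $B$ with $I(B)\le I(u)$.
\end{prop}

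\begin{proof}
The function $I$ is symmetric and submodular. Submodularity for $A$ and $B^c$ gives $I(A\setminus B)+I(B\setminus A)\le I(A)+I(B)$. If two modules $A$ and $B$ were neither nested nor disjoint, their definition would give the strict reverse inequality. For the second claim, take a minimiser of $I$ of smallest size among the non-empty subsets of $u$.
\end{proof}

This canonical hierarchy is our target. Since gaps can be arbitrarily small, we estimate it in the following sense.

\begin{defi}\label{def:tree}
An \emph{$\eps$-tree} is a laminar family of groups, called nodes, which contains $[p]$ and all the singletons, together with a label $\hI(B)$ for each node $B$, such that:
\begin{itemize}
\item[(T1)] every group $u$ contains a node $B$ with $I(B)\le I(u)+\eps$;
\item[(T2)] every node $B$ satisfies $|\hI(B)-I(B)|\le\eps$.
\end{itemize}
\end{defi}

An $\eps$-tree answers the following questions without any further evaluation of the code. With exact values, the problems in (i) and (ii) were studied in \cite{GS} and \cite{NK}.

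\begin{cor}[Uses of an $\eps$-tree]\label{cor:uses}
Consider any $\eps$-tree.
\begin{itemize}
\item[(i)] \emph{Best split.} Let $\mathcal H$ be a non-empty family of groups which is closed under taking non-empty subsets, for example all the groups other than $[p]$, or all those of size at most $b$. The node $\widehat B\in\mathcal H$ with the smallest label satisfies $I(\widehat B)\le\min_{u\in\mathcal H}I(u)+3\eps$.
\item[(ii)] \emph{Partitions into $k$ blocks.} For $2\le k\le p$, take $k$ disjoint nodes with the smallest sum of labels, and enlarge the one with the largest label to obtain a partition $\widehat\Part$. Then $I(\widehat\Part)\le(k-1)\big(\min_{|\Part|=k}I(\Part)+3\eps\big)$.
\item[(iii)] \emph{Exact recovery.} Every group with gap larger than $\eps$ is a node. For a node $B$ with $|B|\ge2$, let $\widehat g(B)$ be the smallest label of a node strictly contained in $B$, minus $\hI(B)$. The nodes with $\widehat g(B)>3\eps$ are all modules, and they include every module with gap larger than $5\eps$.
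\item[(iv)] \emph{Divide and conquer.} Let $\widehat\Part_b$ be the partition formed by the maximal nodes of size at most $b$. Then $I(\widehat\Part_b)\le I(\Part)$ for every partition $\Part$ whose blocks have size at most $b$ and are singletons or have gap larger than $\eps$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Apply (T1) to a minimiser $u$, and then (T2) twice.

(ii) Let $B_1,\ldots,B_k$ be the chosen nodes, $B_k$ having the largest label, and let $\Part=\{P_1,\ldots,P_k\}$ be optimal. Each $P_j$ contains a node with label at most $I(P_j)+2\eps\le I(\Part)+2\eps$. Therefore
\[
I(\widehat\Part)\le\sum_{j<k}I(B_j)\le\frac{k-1}{k}\sum_{j\le k}\hI(B_j)+(k-1)\eps\le(k-1)\big(I(\Part)+3\eps\big).
\]

(iii) If $g(u)>\eps$, the node provided by (T1) can only be $u$. For a node $B$, (T1) and (T2) give $g(B)-2\eps\le\widehat g(B)\le g(B)+3\eps$.

(iv) By (iii), the blocks of $\Part$ are nodes. Hence $\Part$ refines $\widehat\Part_b$.
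\end{proof}

\section{Estimation of an interaction tree with random orderings}\label{sec:algo}

We build the tree from its leaves. The algorithm maintains a partition of $[p]$ into groups and merges them progressively, and every group that it forms becomes a node. A merge must not straddle the boundary of a module, unless that module already satisfies (T1).

\subsection{Ordering the groups with exponential clocks}

With exact values, admissible merges can be found from greedy orderings \cite{NI,queyranne}. The closest to ours is the minimum degree ordering of Nagamochi \cite{nagamochi}. In our setting, the natural greedy rule removes the group $a$ with the smallest $I(a\mid W)$, where $W$ is the union of the groups already removed. With estimated values, the usual analysis loses one estimation error at each step. We replace the greedy choice by a random one.

Let $\A$ be a family of $n$ disjoint groups and let $\tau>0$. The \emph{Gibbs ordering} $(h_1,\ldots,h_n)$ of $\A$ is drawn as follows. Given $W_{t-1}=h_1\cup\cdots\cup h_{t-1}$, the group $h_t$ is chosen among the remaining ones with probability proportional to
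\begin{equation}\label{eq:rate}
\rho(a\mid W_{t-1})=\exp\big(-I(a\mid W_{t-1})/\tau\big).
\end{equation}

\begin{prop}[Crossings of the Gibbs ordering]\label{prop:clock}
Let $u\subset[p]$. Assume that each group of $\A$ is contained in $u$ or in $u^c$, and that $I(a)\ge I(u)+\eps$ for each $a\in\A$ contained in $u$. Then
\[
\PP\Big(\exists\,t\ge2:\ u\text{ separates }h_{t-1}\text{ and }h_t,\ \text{and } I(h_t\mid W_{t-1})\le\eps/2\Big)\le n^3e^{-\eps/(2\tau)}.
\]
\end{prop}

To see why, let each group carry a clock that rings at rate \eqref{eq:rate}. Making the clocks in $u$ independent of those in $u^c$ changes the likelihood by a factor at most $e^{I(u)/\tau}$, whatever the number of steps. The first ring in $u$ has a rate at most $ne^{-(I(u)+\eps)/\tau}$. Its delay more than compensates for this factor, so the two sides are unlikely to ring at nearby times.

It is thus admissible to merge $h_t$ with $h_{t-1}$ whenever $I(h_t\mid W_{t-1})$ is small. By Lemma \ref{lem:basic} (ii), this happens at all but $O(1/\eps)$ positions, \emph{independently of $n$ and $p$}. This counting argument is in the spirit of Matula \cite{matula}.

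\subsection{The Pick-Freeze Tree algorithm}

Given $\eps,\delta\in(0,1/2]$, we set
\begin{equation}\label{eq:param}
K=\Big\lfloor\frac8\eps\Big\rfloor+1,\quad
\tau=\frac{\eps}{2\log(16p^5/\delta)},\quad
\alpha=\frac{\delta}{8p^3},\quad
r=\Big\lceil K^2\log_2(p+1)+\log_2\frac1\alpha\Big\rceil .
\end{equation}
Note that $\tau\le\eps/8$.

\paragraph{Normalisation and estimates}
We first compute $\widehat\sigma^2$ such that $1-\eps\le\sigma^2/\widehat\sigma^2\le1$ with probability at least $1-\alpha$, and we divide $f$ by $\widehat\sigma$. In the description and the analysis of the algorithm, all the indices are those of this rescaled code, \emph{without} division by its variance. Thus $\Sb$ has total mass at most $1$, and $\xi(a,W)$ has mean $I(a\mid W)$ and variance at most $64\kappa$. Lemma \ref{lem:basic} and Propositions \ref{prop:modules} and \ref{prop:clock} hold for such a measure, with the same proofs.

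An \emph{$\eta$-estimate} of $I(a\mid W)$ is the median-of-means estimator of Lemma \ref{lem:mom}, computed from $C\kappa\eta^{-2}\log(1/\alpha)$ fresh draws of $(X,X')$. It is \emph{accurate} if its error is at most $\eta$, which has probability at least $1-\alpha$. Estimates requested in the same instruction share their draws.

\paragraph{Merging a small family}
Algorithm \ref{algo:merge} simulates the Gibbs ordering by rejection. Rough estimates define the proposal, and an unbiased estimate corrects it through the acceptance function $\varphi(x)=\min(1,e^{-2-x})$. Acceptance rules based on noisy energies are familiar in Monte Carlo simulation \cite{CD}.

\begin{algorithm}[h!]
\caption{\Merge$(\A)$, for a family $\A$ of $n\ge2$ current groups}\label{algo:merge}
\begin{algorithmic}
\STATE $W\gets\emptyset$ and $M\gets\lceil2^{14}\kappa n/\tau^2\rceil$
\FOR{$t\gets1$ to $n$}
\STATE Compute $\tau$-estimates $\hI_a$ of $I(a\mid W)$ for all the remaining groups $a$
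\REPEAT
\STATE Propose a remaining group $a$ with probability proportional to $e^{-\hI_a/\tau}$
\STATE Compute the mean $\widetilde I$ of $M$ fresh copies of $\xi(a,W)$
\STATE Accept $a$ with probability $\varphi\big((\widetilde I-\hI_a)/\tau\big)$
\UNTIL{a group is accepted; call it $h_t$}
\STATE If $t=1$ or $\hI_{h_t}>\eps/4$, start a new block
\STATE Put $h_t$ in the latest block, and set $W\gets W\cup h_t$
\ENDFOR
\STATE Replace the groups of each block by their union
\end{algorithmic}
\end{algorithm}

For a larger family $\mathcal B$, the procedure \Reduce$(\mathcal B)$ applies \Merge{} to any $\min(|\mathcal B|,2K)$ of its groups, updates $\mathcal B$, and repeats as long as $|\mathcal B|>K$.

\paragraph{Absorbing most of the inputs}
Applying \Reduce{} to the $p$ singletons would already have a cost nearly linear in $p$, but with a factor $\eps^{-3}$. To reach $\eps^{-2}$, we apply it to a random sample only, and attach the other inputs to the resulting groups by a direct test. This scheme is inspired by Clarkson's sampling algorithm \cite{clarkson} and by sample compression \cite{LW}. The complete method is Algorithm \ref{algo:tree}.

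\begin{algorithm}[h!]
\caption{Pick-Freeze Tree algorithm}\label{algo:tree}
\begin{algorithmic}
\REQUIRE $\kappa$, $\eps$, $\delta$
\STATE Normalise $f$, take the singletons as current groups, and set $P\gets[p]$
\WHILE{$|P|>r$}
\STATE Draw $r$ independent uniform elements of $P$, and let $Z$ be the set obtained
\STATE Apply \Reduce{} to the singletons of $Z$, which gives $G_1,\ldots,G_m$ with $m\le K$
\STATE Compute $\eps/8$-estimates of $I(z)$ for $z\in P$, and of $I(x\mid G_j)$ for $x\in P\setminus Z$ and $j\le m$
\STATE Assign each $x\in P\setminus Z$ to the first $j$, if there is one, such that
\[
\hI(x\mid G_j)\le\eps/4\qquad\text{and}\qquad \hI(x)\ge\min_{z\in G_j}\hI(z)-\eps/4
\]
\STATE Merge each $G_j$ with the inputs assigned to it, and remove all these inputs and $Z$ from $P$
\ENDWHILE
\STATE Apply \Reduce{} to the family of all current groups
\WHILE{there are at least two current groups}
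\STATE Apply \Merge{} to the family of all current groups
\ENDWHILE
\STATE Return all the groups ever formed, each labelled with an $\eps$-estimate of its index $I$
\end{algorithmic}
\end{algorithm}

To make the cost deterministic, the algorithm stops and reports a failure in the following cases: $\widehat\sigma=0$; a rejection loop makes $\lceil30\log(1/\alpha)\rceil$ unsuccessful proposals; a call to \Merge{} returns more than $\min(K,n-1)$ groups; a round of the first loop removes less than half of $P$.

\subsection{Theoretical results}

\paragraph{Non-asymptotic upper bound}

\begin{theo}[Cost of the Pick-Freeze Tree algorithm]\label{theo:upper}
Assume that the inputs are independent and can be simulated, and that \eqref{eq:kurt} holds. Let $\eps,\delta\in(0,1/2]$ and $L=\log(p/\delta)$. With probability at least $1-\delta$, Algorithm \ref{algo:tree}, run with parameters $(\kappa,\eps/2,\delta)$, returns an $\eps$-tree. It always uses at most
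\[
C\,\frac{\kappa}{\eps^2}\Big(pL+\min(p,1/\eps)^3L^5\Big)
\]
evaluations of $f$, and its number of other operations is polynomial in $p$, $\kappa$, $1/\eps$ and $L$.
\end{theo}

All the conclusions of Corollary \ref{cor:uses} then hold on the same event, including for families $\mathcal H$ and sizes $k$ and $b$ chosen after seeing the tree.

\paragraph{Lower bounds for adaptive designs}
We now take $X$ uniform on $[0,1]^p$. A \emph{strategy with budget $N$} evaluates $f$ at no more than $N$ arbitrary points. Each point may depend on the previous values and on external randomness. The strategy \emph{solves} a task if it succeeds with probability at least $3/4$ for every code satisfying \eqref{eq:kurt} with $\kappa=4$.

\begin{theo}[Lower bound]\label{theo:lower}
Let $p\ge10$ and $0<\eps\le1/12$.
\begin{itemize}
\item[(i)] A strategy that solves the task of returning an $\eps$-tree has budget $N\ge c\,p\log p/\eps^2$.
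\item[(ii)] A strategy that solves the task of returning a split $\{u,u^c\}$ into two groups, with $I(u)$ within $\eps$ of the minimum over all splits, has budget $N\ge c\,p/\eps^2$.
\end{itemize}
\end{theo}

Together with Theorem \ref{theo:upper}, this gives the minimax cost in high dimension. For fixed $\kappa\ge4$, success probability $3/4$, $\eps\le1/12$ and $p\ge\eps^{-3}\log^4p$, the minimal budget for an $\eps$-tree is of exact order
\[
\frac{p\log p}{\eps^2}.
\]
In the same range, the cost of the best split is determined up to a factor $\log p$. The proof of (i) uses only the labels of the singletons.

\paragraph{Partitions with a prescribed shape}
One may ask whether the factor $k-1$ in Corollary \ref{cor:uses} (ii) can be removed, or whether the split can be required to be balanced. Both requests change the order of the cost.

\begin{theo}[Prescribed shapes are more expensive]\label{theo:balanced}
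Let $k\ge2$ and $0<\eps<2^{-k}$. There is $c_k>0$ such that, for all $p$ large enough depending on $k$, a strategy that solves either of the following tasks has budget
\[
N\ge c_k\,(p/\log p)^{(k-1)/2}:
\]
\begin{itemize}
\item[(i)] minimising $I(\Part)$, up to $\eps$, over the partitions into $k$ blocks;
\item[(ii)] for even $p$, minimising $I(u)$, up to $\eps$, over the groups of size $p/2$.
\end{itemize}
\end{theo}

Task (i) is thus superlinear as soon as $k\ge4$. In task (ii), $k$ can be any fixed integer, so no budget polynomial in $p$ and $1/\eps$ is sufficient.

\section{Conclusions and perspectives}\label{sec:conclusion}

\paragraph{Discussion on the theoretical results}
For independent inputs and bounded kurtosis, the hierarchy of modules can be estimated at a fixed resolution with a number of evaluations nearly linear in $p$. Our bounds match only when $p\ge\eps^{-3}\log^4p$. We do not know whether a term of order $\min(p,1/\eps)^3/\eps^2$ is necessary in lower dimension, and we have not studied the optimal dependence on $\kappa$.

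\paragraph{Meaning of the resolution}
If $g(B)>\eps$ and $i\in B$, then $\eps<I(i)-I(B)\le\Sigma_B$. Hence fewer than $1/\eps$ disjoint groups can have a gap larger than $\eps$, although they may be very large. A code made of many small blocks requires a small $\eps$, and the relevant bound is then $p^3/\eps^2$ up to logarithms.

\paragraph{Link with the estimation of all Sobol' indices}
The tree does not estimate the $2^p$ Sobol' indices, but it can locate their mass. Under the assumption of Corollary \ref{cor:uses} (iv), all of this mass except at most $I(\Part)$ is carried by the subsets of the blocks of $\widehat\Part_b$. There are at most $p2^b$ such subsets, and they are known. A method such as that of \cite{CGGK} can then be applied within each block.

\paragraph{Numerical aspects}
The constants in \eqref{eq:param} and in Algorithm \ref{algo:merge} were chosen to simplify the proofs, and they are large. We report no numerical experiments. A practical calibration of $\tau$ and $M$ remains to be found.

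\appendix

\section{Proof of the upper bound}\label{app:upper}

\subsection{Proof of Proposition \ref{prop:clock} (crossings of the Gibbs ordering)}

We may assume that both $u$ and $u^c$ contain a group of $\A$, since the event is empty otherwise.

\medskip\noindent\textbf{Step 1: Continuous time.}
Each group $a$ rings once, at a time $s_a$. Let $W(s)$ be the union of the groups that have rung strictly before time $s$. As long as $a$ has not rung, it rings at rate $\rho(a\mid W(s))$. The order of the rings is the Gibbs ordering, and the vector $(s_a)_{a\in\A}$ has density
\[
q=\prod_{a\in\A}\rho\big(a\mid W(s_a)\big)\exp\Big(-\int_0^{s_a}\rho\big(a\mid W(s)\big)\,ds\Big).
\]
Let $U_a\in\{u,u^c\}$ be the side that contains $a$. We denote by $q'$ the density of the process in which the rate of $a$ is $\rho(a\mid W(s)\cap U_a)$, and by $\PP'$ its law. Under $\PP'$, the two sides are independent.

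\medskip\noindent\textbf{Step 2: Change of measure.}
By Lemma \ref{lem:basic} (i), $\rho(a\mid W\cap U_a)\le\rho(a\mid W)$. The exponential factors in $q$ are therefore smaller than those in $q'$, and
\[
\tau\log\frac{q}{q'}\le\sum_{a\in\A}\Big[I\big(a\mid W(s_a)\cap U_a\big)-I\big(a\mid W(s_a)\big)\Big].
\]
By \eqref{eq:residual}, the term of index $a$ is the mass of the sets $V$ that meet $a$, meet no earlier group on the side of $a$, and meet an earlier group on the other side. Such a set meets both $u$ and $u^c$. Moreover, it determines $a$: on each side, consider the first group to ring among those that meet $V$; then $a$ is the later of these two groups. Each $V$ is thus counted at most once, the sum is at most $I(u)$, and
\begin{equation}\label{eq:girsanov}
q\le e^{I(u)/\tau}q' .
\end{equation}

\medskip\noindent\textbf{Step 3: The two sides do not ring at nearby times.}
Under $\PP'$, the time of the first ring in $u$ is exponential with rate
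\[
\lambda=\sum_{a\in\A,\ a\subset u}e^{-I(a)/\tau}\le ne^{-(I(u)+\eps)/\tau}.
\]
It is independent of the order of the rings in $u$ and of the later waiting times in $u$. For $a\subset u$, the time $s_a$ is therefore the sum of this exponential variable and of an independent one, so its density is bounded by $\lambda$. For $b\subset u^c$ and $\Delta>0$, independence of the two sides gives $\PP'(|s_a-s_b|\le\Delta)\le2\Delta\lambda$. There are at most $n^2/4$ such pairs. Using \eqref{eq:girsanov}, we obtain
\begin{equation}\label{eq:close}
\PP\big(\exists\,a\subset u,\ b\subset u^c:\ |s_a-s_b|\le\Delta\big)\le\frac{n^3}{2}\,\Delta\,e^{-\eps/\tau}.
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion of the proof.}
Take $\Delta=e^{\eps/(2\tau)}$. Condition on an ordering for which the event of the proposition occurs, and let $t$ be the first position at which it does. The waiting time between the rings of $h_{t-1}$ and $h_t$ is then exponential, with rate at least $\rho(h_t\mid W_{t-1})\ge1/\Delta$. It is at most $\Delta$ with probability at least $1-e^{-1}>1/2$. The probability of the event is therefore at most twice the right-hand side of \eqref{eq:close}. \qed

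\subsection{Analysis of the procedure \Merge}

We assume here that the normalisation has succeeded. A call to \Merge{} is \emph{regular} if all its $\tau$-estimates are accurate and no rejection loop exhausts its proposals.

\begin{lemma}\label{lem:merge}
Consider a call to \Merge{} on a family $\A$ of $n\ge2$ groups, and condition on the past.
\begin{itemize}
\item[(i)] At a step where the $\tau$-estimates are accurate, the rejection loop exhausts its proposals with probability at most $\alpha$.
\item[(ii)] A regular call returns at most $K$ groups. If $\A$ is a partition of $[p]$, it also returns at most $n-1$ groups.
\item[(iii)] If $u$ satisfies the assumptions of Proposition \ref{prop:clock}, the probability that the call is regular and merges two groups separated by $u$ is at most $2n^3e^{-\eps/(2\tau)}$.
\item[(iv)] The call uses at most $C\kappa n^2L^3/\eps^2$ evaluations.
\end{itemize}
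\end{lemma}

\begin{proof}
We first observe that, for $x_0\in[-1,1]$ and every real $x$,
\begin{equation}\label{eq:taylor}
|\varphi(x)-\varphi(x_0)-\varphi'(x_0)(x-x_0)|\le2(x-x_0)^2 .
\end{equation}
If $|x-x_0|\le1$, this is Taylor's formula, since $0\le\varphi''\le1$ on $(-2,\infty)$. Otherwise, the left-hand side is at most $1+|x-x_0|$.

Fix a step and condition on its $\tau$-estimates, assumed accurate. For a proposal $a$, set $x_0=(I(a\mid W)-\hI_a)/\tau\in[-1,1]$. The variable $x=(\widetilde I-\hI_a)/\tau$ has mean $x_0$ and variance at most $64\kappa/(M\tau^2)\le1/(256n)$. Since $\varphi(x_0)\ge e^{-3}$ and $e^3<32$, inequality \eqref{eq:taylor} shows that $a$ is accepted with probability
\[
e^{-2}\,e^{(\hI_a-I(a\mid W))/\tau}\,(1+\beta_a),\qquad|\beta_a|\le\frac1{4n}.
\]
This is at least $\frac34e^{-3}>1/30$, which proves (i).

The proposal weight $e^{-\hI_a/\tau}$ cancels the factor $e^{\hI_a/\tau}$. The loop therefore returns $a$ with probability at most $(4n+1)/(4n-1)$ times the probability prescribed by \eqref{eq:rate}. Moreover,
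\[
\Big(\frac{4n+1}{4n-1}\Big)^n\le e^{2n/(4n-1)}\le e^{2/3}<2.
\]
Hence, for each ordering, the probability that the call is regular and produces it is at most twice its Gibbs probability. In a regular call, a group $h_t$ that joins the block of $h_{t-1}$ satisfies $I(h_t\mid W_{t-1})\le\eps/4+\tau\le\eps/2$. A block that contains groups on both sides of $u$ contains two consecutive such groups. Item (iii) now follows from Proposition \ref{prop:clock}.

In a regular call, a group $h_t$ with $t\ge2$ that starts a block satisfies $I(h_t\mid W_{t-1})>\eps/4-\tau\ge\eps/8$. By Lemma \ref{lem:basic} (ii), there are at most $K-1$ such groups. If $\A$ is a partition of $[p]$, then $I(h_n\mid W_{n-1})=0$, so $h_n$ does not start a block. This proves (ii).

Finally, each step uses at most $C(n+3)\kappa L/\tau^2$ evaluations for the $\tau$-estimates and $CLM$ evaluations for the proposals. Since $1/\tau\le CL/\eps$, item (iv) follows.
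\end{proof}

\subsection{Analysis of the absorption step}

Consider a round of the first loop of Algorithm \ref{algo:tree} in which \Reduce{} has returned $G_1,\ldots,G_m$, with $m\le K$.

\begin{lemma}\label{lem:absorb}
\begin{itemize}
\item[(i)] Assume that the $\eps/8$-estimates are accurate. If $x$ is assigned to $G_j$ and $u$ separates $x$ and $G_j$, then $u$ contains an input $z$ with $I(z)\le I(u)+\eps$.
\item[(ii)] There is an event which depends only on the sample, and has probability at least $1-\alpha$ given the past, on which accuracy of the $\eps/8$-estimates implies that the round removes at least half of $P$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The test and the accuracy give $I(x\mid G_j)\le3\eps/8$, and $I(z)\le I(x)+\eps/2$ for some $z\in G_j$. By Lemma \ref{lem:basic} (iii), $I(x)\le I(u)+3\eps/8$. If $x\in u$, the input $x$ is suitable. Otherwise $G_j\subset u$, and $I(z)\le I(u)+7\eps/8$.

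(ii) We call \emph{summary} a list of at most $K$ groups $C_j$, each with at most $K$ elements and a distinguished element $z_j$. There are at most $(p+1)^{K^2}$ summaries. A summary \emph{captures} an input $x$ if $x$ belongs to some $C_j$, or if for some $j$
\[
I(x\mid C_j)\le\eps/8\qquad\text{and}\qquad I(x)\ge I(z_j).
\]
This notion involves only the true indices, and not the sample. By a union bound, except with probability $(p+1)^{K^2}2^{-r}\le\alpha$, every summary that captures all of $Z$ captures at least half of $P$.

We now exhibit such a summary; it is used only in the analysis. Let $z_j$ minimise $I(z)$ over $z\in G_j$, and start from $C_j=\{z_j\}$. As long as some $z\in G_j\setminus C_j$ satisfies $I(z\mid C_j)>\eps/8$, add it to $C_j$. By Lemma \ref{lem:basic} (ii), the final set has at most $K$ elements. The resulting summary captures all of $Z$, hence at least half of $P$.

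Let $x\in P\setminus Z$ be captured through the index $j$. Since $C_j\subset G_j$, we have $I(x\mid G_j)\le\eps/8$ and $I(x)\ge\min_{z\in G_j}I(z)$. With accurate estimates, $x$ passes the test for this $j$. Every captured element of $P$ is therefore removed.
\end{proof}

\subsection{Proof of Theorem \ref{theo:upper} (cost of the algorithm)}

We prove that the algorithm run with parameter $\eps$ returns a $2\eps$-tree, within the announced cost. The theorem follows by halving $\eps$.

\medskip\noindent\textbf{Step 1: Normalisation and good event.}
The variable $(Y_\emptyset-Y_{[p]})^2/2$ has mean $\sigma^2$ and variance at most $4\kappa\sigma^4$. With $C\kappa L/\eps^2$ evaluations, Lemma \ref{lem:mom} gives an estimate of $\sigma^2$ with relative error at most $\eps/2$, except with probability $\alpha$. Dividing it by $1-\eps/2$ gives the required $\widehat\sigma^2$.

Each call to \Merge{} decreases the number of groups or stops the algorithm, so there are at most $p$ calls. The first loop has at most $\log_2(2p)\le p$ rounds, and it runs only if $p>r\ge K^2$. There are thus at most $p^3$ estimates in the calls to \Merge{}, $p^3$ estimates in the absorption steps, $2p$ labels, $p^2$ rejection loops and $p$ samples $Z$. Together with the normalisation, this makes at most $4p^3$ possible failures, each of conditional probability at most $\alpha$.

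Hence, with probability at least $1-\delta/2$, all the estimates are accurate, all the calls are regular, and all the events of Lemma \ref{lem:absorb} (ii) hold. On this event, Lemmas \ref{lem:merge} (ii) and \ref{lem:absorb} (ii) show that the algorithm does not report a failure. It ends with the single group $[p]$.

\medskip\noindent\textbf{Step 2: An invariant.}
At a given time, say that a module $u$ is \emph{open} if it contains no node $B$, among those formed so far, with $I(B)\le I(u)+\eps$. A module that is not open never becomes open again. Consider the property
\begin{center}
(H)\quad every open module is a union of current groups.
\end{center}
It holds at the start, when the groups are the singletons.

Suppose that (H) holds before an absorption step. Each $G_j$ then lies on one side of every open module. By Lemma \ref{lem:absorb} (i), and since the singletons are nodes, no open module separates an input from the group to which it is assigned. So (H) is preserved.

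Suppose that (H) holds before a call to \Merge{}, and let $u$ be an open module. The current groups are nodes, so those contained in $u$ satisfy $I(a)>I(u)+\eps$, and Lemma \ref{lem:merge} (iii) applies. There are fewer than $2p$ modules by Proposition \ref{prop:modules}, and at most $p$ calls. The probability that some regular call destroys (H) is therefore at most
\[
2p\cdot p\cdot2p^3e^{-\eps/(2\tau)}=\delta/4 .
\]

\medskip\noindent\textbf{Step 3: The output is a $2\eps$-tree.}
With probability at least $1-\delta$, the event of Step 1 holds and (H) is true at the end. An open module would then be equal to $[p]$. This is impossible, because $[p]$ is a node. So every module $u$ contains a node $B$ with $I(B)\le I(u)+\eps$. By Proposition \ref{prop:modules}, the same is true of every group. The nodes are laminar by construction, and the labels are accurate.

These statements concern the indices of the rescaled code, which are the true indices multiplied by $\sigma^2/\widehat\sigma^2\in[1-\eps,1]$. For the true indices, (T1) and (T2) therefore hold with $2\eps$.

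\medskip\noindent\textbf{Step 4: Number of evaluations.}
Let $\Lambda=\kappa L^3/\eps^2$, so that a call to \Merge{} on $n$ groups costs at most $Cn^2\Lambda$. If $p\le K$, only the last loop is run, at a cost of at most $Cp^3\Lambda$.

Assume now that $p>K$. A call to \Reduce{} on $n$ groups makes at most $n/K$ calls to \Merge{}, each on at most $2K$ groups, and so costs at most $CnK\Lambda$. Since $r\le CK^2L$, the calls to \Reduce{} in the at most $CL$ rounds of the first loop cost at most $CK^3L^2\Lambda$ in total. This loop leaves at most $r+K\log_2(2p)\le CK^2L$ groups. The next call to \Reduce{} therefore costs at most $CK^3L\Lambda$, and the last loop at most $CK^3\Lambda$.

Because the draws are shared, the estimates of an absorption step cost at most $C(|P|+K+3)\kappa L/\eps^2\le C|P|\kappa L/\eps^2$. The size of $P$ is halved at each round, so these costs add up to at most $Cp\kappa L/\eps^2$. The same bound holds for the labels and the normalisation. Since $K\le9/\eps$, this gives the announced number of evaluations. The bound on the other operations is clear from the description of the algorithm. \qed

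\section{Proof of the lower bounds}\label{app:lower}

\subsection{Random codes with prescribed Sobol' indices}

Let $\Phi$ be a random function on the grid $[D]^p$, and let $f(x)=\Phi(\lceil Dx_1\rceil,\ldots,\lceil Dx_p\rceil)$, with the convention $\lceil0\rceil=1$. For two points $x,y$ of the grid, we set $w(x,y)=\{i:x_i\ne y_i\}$.

\begin{lemma}\label{lem:random}
Let $\pi$ be a law on the subsets of $[p]$ that contain $1$. For each $D$, assume that:
\begin{itemize}
\item the slices $\Phi(j,\cdot)$, for $j\in[D]$, are independent and identically distributed;
\item the variables $\Phi(x)$ are all uniform on $\{-1,1\}$, or all standard Gaussian;
\item $\E[\Phi(x)\Phi(y)]=\pi\big(V\cap w(x,y)=\emptyset\big)$ for all $x,y$.
\end{itemize}
Then, in probability as $D\to\infty$, the kurtosis of $f(X)$ tends to $1$ or $3$, and $\Sigma_u$ tends to $\pi(V\subset u)$ for every $u$.
\end{lemma}

\begin{proof}
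Given $\Phi$, each of the first four moments of $f(X)$ is an average over the $D$ slices of independent terms with bounded variance. They therefore converge to the moments of $\Phi(x)$.

If $1\in u$, the same argument applies to $\E[Y_\emptyset Y_{u^c}\mid\Phi]$. Its mean is $\pi(V\subset u)+O(p/D)$, because with probability at least $1-p/D$ the two grid points differ on the whole of $u^c$. If $1\notin u$, the numerator of $\Sigma_u$ is at most the mean square of $D^{-1}\sum_j\Phi(j,\cdot)$. This quantity has expectation $1/D$, while $\pi(V\subset u)=0$.
\end{proof}

In the two proofs below, we use finitely many laws $\pi$ and take $D$ large enough. A strategy that solves a task then succeeds with probability at least $2/3$ under each corresponding random code, with all the indices as close to their limits as we wish.

\subsection{Proof of Theorem \ref{theo:lower} (lower bound)}

\noindent\textbf{Step 1: A random decision tree.}
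Let $\theta=(\theta_2,\ldots,\theta_p)\in\{\frac12-3\eps,\frac12\}^{p-1}$, so that $\theta_i\ge1/4$. We define $\Phi$ by a decision tree that reads the coordinates in order. The root has $D$ children, indexed by $x_1$. Each vertex of level $i\ge2$ carries an independent Bernoulli coin with parameter $\theta_i$. If the coin equals $1$, the vertex has $D$ children, indexed by $x_i$. If it equals $0$, the vertex has a single child and ignores $x_i$. The leaves carry independent uniform signs, and $\Phi(x)$ is the sign of the leaf reached by $x$.

Two points with $x_1=y_1$ reach the same leaf with probability $\prod_{i\in w(x,y)}(1-\theta_i)$. Lemma \ref{lem:random} thus applies, with a set $V$ that contains $1$ and contains each $i\ge2$ independently with probability $\theta_i$. In the limit,
\begin{equation}\label{eq:limitI}
I(u)=1-\prod_{i\in u}(1-\theta_i)\qquad\text{whenever }1\notin u .
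\end{equation}

\medskip\noindent\textbf{Step 2: An evaluation reveals few coins.}
We simulate $\Phi$ progressively. As long as all the evaluated points that reach a given vertex of level $i$ have the same coordinate $x_i$, they go to the same child whatever its coin is. We draw this coin only when a second value of $x_i$ reaches the vertex, and we draw the sign of a leaf at its first visit. The subtrees below a vertex are independent of its coin and have the same law, so this simulation is exact.

When a newly drawn coin equals $1$, the current point enters a subtree that has never been visited, and its evaluation requires no further coin. Each new coin equals $1$ with conditional probability at least $1/4$. An evaluation therefore draws at most $4$ coins on average. If $n_i$ is the total number of coins drawn at level $i$, we obtain
\begin{equation}\label{eq:draws}
\sum_{i=2}^p\E_\theta[n_i]\le4N .
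\end{equation}

Let $\PP_\theta$ be the law of the whole simulation, and let $\theta^{(i)}$ be obtained from $\theta$ by switching its $i$-th coordinate. The Kullback--Leibler divergence between the two Bernoulli laws is at most $(3\eps)^2/(3/16)=48\eps^2$ in either direction. By Lemma \ref{lem:kl}, for every event $A$,
\begin{equation}\label{eq:kl}
\mathrm{kl}\big(\PP_\theta(A),\PP_{\theta^{(i)}}(A)\big)\le48\,\eps^2\,\E_\theta[n_i].
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of (i).}
By \eqref{eq:limitI}, the limit of $I(i)$ is $\theta_i$. Rounding the labels of the singletons therefore gives an estimator $\widehat\theta$ with $\PP_\theta(\widehat\theta=\theta)\ge2/3$ for all $\theta$. We apply \eqref{eq:kl} to the event $\{\widehat\theta=\theta^{(i)}\}$, with the roles of $\theta$ and $\theta^{(i)}$ exchanged:
\[
48\,\eps^2\,\E_{\theta^{(i)}}[n_i]\ge\frac23\log\frac1{\PP_\theta(\widehat\theta=\theta^{(i)})}-\log2 .
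\]
We average this inequality over $i$ and over all $\theta$. On the left, we use \eqref{eq:draws} and the fact that $\theta\mapsto\theta^{(i)}$ is a bijection. On the right, we use Jensen's inequality and $\sum_i\PP_\theta(\widehat\theta=\theta^{(i)})\le1$. This gives
\[
\frac{192\,\eps^2N}{p-1}\ge\frac23\log(p-1)-\log2,
\]
and the right-hand side is at least $c\log p$ for $p\ge10$.

\medskip\noindent\textbf{Step 4: Proof of (ii).}
Take $\theta=(\frac12,\ldots,\frac12)$, and let $A_i$ be the event that the strategy returns the split that isolates $i$. Under $\theta^{(i)}$, this split has limiting index $\frac12-3\eps$, and every other split has limiting index at least $\frac12$. Hence $\PP_{\theta^{(i)}}(A_i)\ge2/3$.

The events $A_i$ are disjoint. By \eqref{eq:draws} and Markov's inequality, some $i$ satisfies both $\PP_\theta(A_i)\le3/(p-1)\le1/3$ and $\E_\theta[n_i]\le12N/(p-1)$. For this $i$, inequality \eqref{eq:kl} gives $\mathrm{kl}(1/3,2/3)\le576\,\eps^2N/(p-1)$. \qed

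\subsection{Proof of Theorem \ref{theo:balanced} (prescribed shapes)}

\noindent\textbf{Step 1: A hidden set.}
Let $\ell=k-1$. We call \emph{active} the inputs $2,\ldots,m+1$, where $m=p-1$ for task (i) and $m=p/2+\ell-1$ for task (ii). Under the law $\pi_0$, with probability $1/2$ the set $V$ equals $[m+1]$. Otherwise, it is the union of $\{1\}$ and a uniform set of active inputs. For a set $R$ of $\ell$ active inputs, the law $\pi_R$ is defined in the same way, with the uniform set conditioned to contain an even number of elements of $R$. For every non-empty set $w$ of active inputs,
\begin{equation}\label{eq:planted}
\pi_0(V\cap w=\emptyset)=2^{-|w|-1}
\qquad\text{and}\qquad
\pi_R(V\cap w=\emptyset)=2^{-|w|-1}\big(1+\mathbf 1_{R\subset w}\big).
\end{equation}
For each of these laws $\pi$, let
\[
\Phi(x)=\sum_v\sqrt{\pi(v)}\,\zeta_v(x_i,\ i\in v),
\]
where all the values of all the functions $\zeta_v$ are independent standard Gaussian variables. Lemma \ref{lem:random} applies to these fields.

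Consider a feasible answer to either task, and let $w$ be the set of active inputs outside the block that contains $1$. Then $|w|\ge\ell$, and the value $w=R$ is feasible. Under $\pi_R$, the limiting index of this answer is $1-\pi_R(V\cap w=\emptyset)$. By \eqref{eq:planted}, it equals $1-2^{-\ell}$ if $w=R$, and it is at least $1-2^{-\ell-1}$ otherwise. Since $\eps<2^{-\ell-1}$, the strategy provides an estimator $\widehat R$ with $\PP_R(\widehat R\ne R)\le1/3$ for every $R$.

\medskip\noindent\textbf{Step 2: The likelihood ratio.}
The field depends only on the first $m+1$ coordinates. We may assume that the strategy evaluates it at exactly $N$ distinct points of $[D]^{m+1}$. Let $y\in\mathbb R^N$ be the vector of observed values, and let $\Gamma_0$ and $\Gamma_R$ be the two covariance matrices at the points actually chosen.

Condition on the external randomness and multiply the successive conditional densities. The likelihood ratio $d\PP_R/d\PP_0$ is then the ratio of the centred Gaussian densities with covariances $\Gamma_R$ and $\Gamma_0$, taken at $y$. Under $\PP_0$, the variable $y^T\Gamma_0^{-1}y$ is the sum of the squares of the $N$ standardised innovations, so its mean is $N$.

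Let $J=\lceil\log_2(8N^2)\rceil$. Let $E_R$ be the event that $y^T\Gamma_0^{-1}y\le10N$ and that, for every pair of evaluated points, the set $w$ of active inputs on which they differ satisfies $R\not\subset w$ or $|w|>J$. On $E_R$, the entries of $\Gamma_R-\Gamma_0$ are at most $2^{-J-2}$ in absolute value, by \eqref{eq:planted}.

The eigenvalues of $\Gamma_0$ are at least $1/2$, because $\pi_0(V=[m+1])\ge1/2$. On $E_R$, the eigenvalues of $\Gamma_0^{-1/2}\Gamma_R\Gamma_0^{-1/2}$ are therefore within $\eta=N2^{-J-1}\le1/(16N)$ of $1$. It follows that, on $E_R$,
\[
\log\frac{d\PP_R}{d\PP_0}\ge-\frac{N\eta}{2}-\eta\,y^T\Gamma_0^{-1}y\ge-\frac{11}{16}>-\log2 .
\]

\medskip\noindent\textbf{Step 3: Conclusion of the proof.}
We have obtained $\frac13\ge\frac12\,\PP_0\big(E_R\cap\{\widehat R\ne R\}\big)$ for every $R$. A pair of evaluated points violates the second condition of $E_R$ for at most $\binom J\ell$ sets $R$. Averaging over $R$, and using Markov's inequality for the first condition, we get
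\[
\frac23\ge\frac9{10}-\frac{N^2\binom J\ell+1}{\binom m\ell},
\qquad\text{that is,}\qquad
N^2\binom J\ell+1\ge\frac7{30}\binom m\ell .
\]
If $N\ge p^{\ell/2}$, there is nothing to prove. Otherwise $J\le\ell\log_2p+4$, and the result follows from $m\ge p/2$. \qed

\section{Standard tools}\label{app:tools}

\begin{lemma}[Median of means, see \cite{LM}]\label{lem:mom}
Let $\xi$ be a random variable with variance at most $v$. Take $\lceil8\log(1/\alpha)\rceil$ independent empirical means, each based on $\lceil4v/\eta^2\rceil$ independent copies of $\xi$. With probability at least $1-\alpha$, their median is within $\eta$ of $\E[\xi]$.
\end{lemma}

\begin{lemma}[Sequential change of measure, see {\cite[Lemma 1]{KCG}}]\label{lem:kl}
Let $\mathrm{kl}(a,b)$ be the Kullback--Leibler divergence between the Bernoulli laws with parameters $a$ and $b$. Consider a randomised procedure that makes a bounded number of adaptive draws from Bernoulli laws with parameters $\theta=(\theta_i)$, and let $n_i$ be its number of draws from the $i$-th law. For every event $A$ determined by the procedure, and all $\theta,\theta'$ with coordinates in $(0,1)$,
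\[
\mathrm{kl}\big(\PP_\theta(A),\PP_{\theta'}(A)\big)\le\sum_i\E_\theta[n_i]\,\mathrm{kl}(\theta_i,\theta'_i).
\]
\end{lemma}

\end{document}
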